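# Optimal tail dependence bounds and regional joint tails for scale-aware random scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale-aware mixture of Shi, Zhang, Risser and Shaby lets the class of extremal dependence change with location and distance, but its joint tail is known only for pairs of sites, and mostly through bounds. We sharpen this description and extend it to regions. When the latent process is only assumed to have hidden regular variation, we find the exact set of possible values of the coefficient η, and we correct the formula for χ. When the latent process is Gaussian, we find the exact decay exponent of the probability that the exceedance set contains a member of an arbitrary family of compact sets. For finite sets, polygons, discs and similar regions, we prove that this probability is regularly varying. The results give η in closed form for pairs. They also identify a critical area at which asymptotic dependence ends.

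## 1 Introduction

The damage caused by heavy rainfall depends on how much of a catchment is hit at once. A model for spatial extremes should therefore be judged by the probabilities it gives to exceedances over whole regions, as well as by its pairwise summaries. In this paper we study both for the model of Shi et al. (2024).

Let $X(s)$ be a spatial process with continuous marginal distribution functions $F_s$, and let
$$\mathcal E_q=\{s:F_s(X(s))>1-q\}$$
be its exceedance set. If $p(q)$ is the probability that $\mathcal E_q$ contains two given sites, the usual summaries are
$$\chi=\lim_{q\to0}\frac{p(q)}q,\qquad \frac1\eta=\lim_{q\to0}\frac{\log p(q)}{\log q}.\tag{1}$$
One speaks of asymptotic dependence (AD) if $\chi>0$ and asymptotic independence (AI) if $\chi=0$. The model of Ledford and Tawn (1996) asks for more than the second limit, namely
$$p(q)=\mathcal L(1/q)\,q^{1/\eta},\qquad \mathcal L\text{ slowly varying}.\tag{2}$$
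We use the same terms for other events concerning $\mathcal E_q$.

Huser and Wadsworth (2019) obtain both classes by multiplying an AI process by one heavy-tailed variable. The pairwise coefficients of such products are well understood (Engelke et al. 2019; Nolde and Wadsworth 2022; Lee and Wadsworth 2026). However, the class is then the same at every distance. Hazra et al. (2025) remove this restriction by building the scale from compactly supported kernels.

Shi et al. (2024) also raise the scale to a spatially varying power. Their Theorem 3 distinguishes six configurations of a pair of sites. It gives a formula for $\chi$ in the AD configuration. In the other five it gives intervals for $\eta$, which reduce to points only for some parameter values. The later work of Shi, Zhang and Shaby (2026) uses these results unchanged, and we know of no sharper ones.

We improve that theorem in three ways. First, under its stated assumption on the latent process, we give the optimal interval for $\eta$ in every configuration and the correct value of $\chi$ (Theorem 2). Second, for a Gaussian latent process, we replace intervals by exact values and pairs by arbitrary families of compact sets (Theorem 3(a),(b)). This covers exceedance over a whole region, along some path between two points, or over more than a given area. Third, we establish the stronger property (2), for finite sets and for continuous regions (Theorem 3(c)).

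Our arguments build on several earlier ideas. Finding a joint tail exponent from the cheapest combination of large factors appears in Janßen and Drees (2018) and Nolde and Wadsworth (2022). For a Gaussian field alone, the variational problem for exceedance over a compact set is studied by Adler et al. (2014). Our calculation of $\chi$ uses the conditioning argument of Breiman (1965). For pairs, its outcome has the form that Hazra et al. (2025) found for their model.

## 2 Model

### 2.1 Construction

Let $\mathcal S\subset\mathbb R^2$ be compact, possibly finite. The process of Shi et al. (2024) is
$$X(s)=R(s)^{\phi(s)}W(s),\qquad R(s)=\sum_{k=1}^Kw_k(s)S_k,\qquad W(s)=g(Z(s)).$$
The $S_k$ are independent $\mathrm{Stable}(\alpha,1,\gamma_k,\delta)$ variables, with $0<\alpha<1$, $\gamma_k>0$ and $\delta\ge0$. They are independent of the latent process $Z$. The functions $\phi>0$ and $w_k\ge0$ are continuous, and $\sum_kw_k=1$. The increasing link $g$ gives $\Pr\{W(s)>x\}=(1+x-\delta)^{-1}$ for $x\ge\delta$.

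We write
$$a(s)=\frac{\phi(s)}\alpha,\qquad m(s)=\max\{1,a(s)\},\qquad \mathcal C(s)=\{k:w_k(s)>0\},$$
$$\bar\gamma(s)^\alpha=\sum_k\{w_k(s)\gamma_k\}^\alpha,\qquad v_k(s)=\frac{\{w_k(s)\gamma_k\}^\alpha}{\bar\gamma(s)^\alpha},\qquad \widetilde W(s)=\frac{W(s)^{1/a(s)}}{\mathbb E\,W(s)^{1/a(s)}}.$$
The last expectation is infinite when $a(s)\le1$, and then $\widetilde W(s)=0$. Two sites *share a kernel* if their sets $\mathcal C(s)$ intersect. It will matter whether $W$ can be close to zero, so we put $\omega=1$ if $\delta=0$ and $\omega=0$ if $\delta>0$. For $\beta\in[0,\infty)^K$, let
$$|\beta|=\sum_k\beta_k,\qquad \beta(s)=\max_{k\in\mathcal C(s)}\beta_k.$$

### 2.2 Univariate distribution

Shi et al. (2024, Proposition 1) describe the marginal tail at a fixed site. We need estimates that are uniform in space, including across the contour $\phi=\alpha$. With $C_\alpha=\Gamma(\alpha)\sin(\alpha\pi/2)/\pi$, set
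$$T(s)=\frac{R(s)^\alpha}{2C_\alpha\bar\gamma(s)^\alpha},\qquad L(s)=a(s)\log T(s)+\log W(s).$$
Define $u_s(t)$ by $\Pr\{L(s)>u_s(t)\}=e^{-t}$. Throughout, $t=\log(1/q)$. Since $L-\log X$ is deterministic, $\mathcal E_q=\{s:L(s)>u_s(t)\}$.

**Proposition 1.** *As $t\to\infty$, uniformly in $s\in\mathcal S$:*

*(a) $m(s)t-O(1)\le u_s(t)\le m(s)t+O(\log t)$;*

*(b) $u_s(t+\sigma)-u_s(t)\to m(s)\sigma$ for each real $\sigma$;*

*(c) $\exp\{t-u_s(t)/a(s)\}\to1/\mathbb E\,W(s)^{1/a(s)}$.*

### 2.3 Joint distribution at two sites

Fix $s_1,s_2$ and abbreviate $a_j=a(s_j)$, $v_{kj}=v_k(s_j)$, and so on. The assumption of Shi et al. (2024) is hidden regular variation:
$$(Z_1,Z_2)\text{ satisfies (2) with coefficient }h\in(1/2,1).\tag{3}$$
For $b=(b_1,b_2)\in\mathbb R^2$, define
$$J(b)=\begin{cases}\displaystyle\min_{y\ge0}\Big\{y+\max_{j=1,2}\frac{(m_j-b_jy)_+}{a_j}\Big\},&\text{if the sites share a kernel},\\[3mm]\displaystyle\min_{y\ge0}\Big\{y+\sum_{j=1,2}\frac{(m_j-b_jy)_+}{a_j}\Big\},&\text{otherwise}.\end{cases}$$
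The function of $y$ is convex and piecewise linear, so its minimum is at zero or at a breakpoint. Put
$$\kappa_-=\min\{J(1,h),J(h,1)\},\qquad\kappa_+=\min\{J(h,h),J(1,-\omega),J(-\omega,1)\}.$$
The next theorem states exactly what (3) implies about $\eta$. It allows $\phi_1=\phi_2$ and $\phi_j=\alpha$.

**Theorem 2.** *Let $p(q)=\Pr(s_1,s_2\in\mathcal E_q)$.*

*(a) Under (3),*
$$\chi=\sum_{k=1}^K\mathbb E\min\{v_{k1}\widetilde W_1,\,v_{k2}\widetilde W_2\}.$$
*Thus the pair is AD if and only if it shares a kernel and $\min(\phi_1,\phi_2)>\alpha$.*

*(b) Under (3), every limit point of $\log p(q)/\log q$ lies in $[\kappa_-,\kappa_+]$.*

*(c) For every $h\in(1/2,1)$ and every $\kappa\in[\kappa_-,\kappa_+]$, some latent pair satisfying (3) gives $1/\eta=\kappa$.*

**Remark 1.** Suppose $a_1\le a_2\le1$. If the sites share a kernel, the range of $1/\eta$ is $[H(h),H(-\omega)]$, where
$$H(c)=\min\Big\{\frac1h,\ 1+\frac{(1-a_1)(1-c)}{a_2-ca_1}\Big\}.$$
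Otherwise the range of $\eta$ is $[h,\max\{h,a_2/(a_2+1-h)\}]$. For $a_1<a_2<1$ and $a_2>h$, the earlier theorem leaves an interval with upper end $a_2$. Our ranges are then strictly smaller, and the value $a_2$ is impossible.

**Remark 2.** In the AD case, Shi et al. (2024) state $\chi=\mathbb E\min(\widetilde W_1,\widetilde W_2)\sum_k\min(v_{k1},v_{k2})$. This agrees with (a) if $v_{k1}=v_{k2}$ for every shared kernel, and is otherwise strictly too small. Indeed, $\widetilde W_1$ and $\widetilde W_2$ have mean one and are not almost surely equal, so each is the smaller with positive probability.

### 2.4 Joint distribution over regions

Now let $Z$ be Gaussian, as in the fitted model of Shi et al. (2024). We assume zero mean, unit variance, continuous paths, and correlation $\rho(s,s')<1$ for $s\ne s'$. Negative correlations are allowed. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\rho$, with norm $\|\cdot\|$, and put $\psi(z)=z_+^2-\omega z_-^2$. For a nonempty compact $B\subset\mathcal S$, define
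$$\kappa(B)=\inf\big\{|\beta|+\|f\|^2:\ \beta\in[0,\infty)^K,\ f\in\mathcal H,\ a(s)\beta(s)+\psi(f(s))\ge m(s)\text{ on }B\big\}.\tag{4}$$
A feasible pair describes a way to produce an exceedance on $B$: each $S_k^\alpha$ is about $q^{-\beta_k}$, and $Z$ is about $\sqrt{2t}\,f$.

For a nonempty family $\mathcal B$ of nonempty compact subsets of $\mathcal S$, let
$$p_{\mathcal B}(q)=\Pr(B\subset\mathcal E_q\text{ for some }B\in\mathcal B).$$

**Theorem 3.** *Under these assumptions the following hold.*

*(a) For every family $\mathcal B$,*
$$\frac1{\eta_{\mathcal B}}:=\lim_{q\to0}\frac{\log p_{\mathcal B}(q)}{\log q}=\inf_{B\in\mathcal B}\kappa(B).$$

*(b) If the diameters of the members of $\mathcal B$ are bounded away from zero, then*
$$\chi_{\mathcal B}:=\lim_{q\to0}\frac{p_{\mathcal B}(q)}q=\sum_{k=1}^K\mathbb E\sup_{B\in\mathcal B}\min_{s\in B}v_k(s)\widetilde W(s)<\infty.$$
*This is positive if and only if some $B\in\mathcal B$ lies in one of the sets $\{w_k>0,\ \phi>\alpha\}$.*

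*(c) Suppose $\mathcal B$ consists of finitely many semialgebraic sets. Suppose that, on their union, the $w_k$ are semialgebraic, and that the $w_k$, $\phi$ and the paths of $Z$ are Hölder continuous with a fixed exponent. Then $p_{\mathcal B}$ has the Ledford–Tawn form (2).*

**Remark 3.** A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is. The conditions of (c) are automatic for finitely many sites. They also hold for segments, polygons, discs and their finite unions under the Wendland weights, smooth parameter surfaces and Matérn correlation of Shi et al. (2024). The region may cross kernel boundaries and the contour $\phi=\alpha$.

For two sites, (4) can be solved explicitly. Write $\rho=\rho(s_1,s_2)$, and let $\iota=1$ if the sites share a kernel and $\iota=0$ otherwise. Put
$$\theta_1(r)=\frac{1-\rho r}{1-\rho^2},\quad\theta_2(r)=\frac{1-\rho/r}{1-\rho^2},\quad D(r)=\iota a_1\theta_1(r)+a_2\theta_2(r),\quad r_0=\sqrt{m_2/m_1}.$$

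**Corollary 4.** *Let $0<\rho<1$ and $a_1\le a_2$. The pair satisfies (2), with $\eta$ as follows.*

*(a) If $\iota=1$ and $a_1\ge1$, then $\eta=1$.*

*(b) If $\iota=0$, $a_1>1$ and $(a_1-1)(a_2-1)\ge\rho^2$, then $\eta=1/2$.*

*(c) In all other cases $1/\eta=m_1\theta_1(r)+m_2\theta_2(r)$. Here $r=r_0$ if $D(r_0)\le1$, and otherwise*
$$r=\frac{2\rho a_2}{d+\sqrt{d^2-4\iota\rho^2a_1a_2}},\qquad d=\iota a_1+a_2-1+\rho^2.$$

The theorem also determines how extremal dependence changes with the size of an event. Write $|B|$ for area. For $0<A<|\mathcal S|$, let $\chi(A)$ and $\eta(A)$ be the limits (1) for $p(q)=\Pr(|\mathcal E_q|>A)$. Define
$$A_-=\max_k|\{w_k>0,\ \phi>\alpha\}|,\qquad A_+=\max_k|\{w_k>0,\ \phi\ge\alpha\}|.$$
These coincide if the contour $\phi=\alpha$ has zero area.

**Corollary 5.** *Both limits exist, and the following hold.*

*(a) $\chi(A)>0$ if and only if $A<A_-$.*

*(b) $\eta(A)=1$ for $A<A_+$, and $\eta(A)<1$ for $A>A_+$. If $\phi\ge\alpha$ everywhere and $A_+<|\mathcal S|$, then $\eta(A_+)<1$, so $\eta$ jumps at $A_+$.*

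*(c) Let $N(A)$ be the least number of sets $\{w_k>0\}$ whose union has area greater than $A$. Put $A_{\max}=\max_k|\{w_k>0\}|$, $\Lambda=\sup_s\int_{\mathcal S}|\rho(s,s')|\,ds'$ and $a_*=\min\{1,\min_sa(s)\}$. Then*
$$\frac{a_*}{N(A)}\le\eta(A)\le\frac{\max(A_{\max},\Lambda)}A.$$

**Remark 4.** For a regular grid of knots on a large square, $N(A)$ grows linearly in $A$. If the correlation is integrable, $\eta(A)$ is then of order $1/A$. Pairs cannot reveal this decay, because Corollary 4 always gives $\eta\ge1/2$.

### 2.5 Examples

**Example 1 (Comparison of the bounds).** Take $\delta=0$ and $h=0.6$, which corresponds to $\rho=0.2$ in the Gaussian case. The table shows the resulting values of $\eta$.

| Shared kernel | $(a_1,a_2)$ | Shi et al. (2024) | Exact range under (3) | Gaussian value |
|---|---|---|---|---|
| yes | (0.7, 0.9) | [0.700, 0.900] | [0.727, 0.800] | 0.753 |
| no | (0.7, 0.9) | [0.600, 0.900] | [0.600, 0.692] | 0.600 |
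| no | (1.2, 1.5) | [0.500, 0.833] | [0.500, 0.581] | 0.500 |
| yes | (0.5, 1.1) | [0.667, 0.706] | [0.604, 0.762] | 0.674 |

The last row shows that the earlier interval for $\phi_1<\alpha<\phi_2$ does not hold under (3) alone. Its derivation uses inequalities for the Gaussian copula, and it does contain the Gaussian value.

**Example 2 (Constant exponent).** Let $a<1$ be constant, and let $B$ lie in one set $\{w_k>0\}$. Only that kernel need be used in (4), and the cost is linear in $\beta_k\in[0,1/a]$. Hence
$$\kappa(B)=\min\{1/a,\operatorname{cap}(B)\},\qquad\operatorname{cap}(B)=\inf\{\|f\|^2:f\ge1\text{ on }B\}.$$
For a segment of length $l$ and correlation $\exp(-|s-s'|)$, we have $\operatorname{cap}(B)=1+l/2$ (Adler et al. 2014). The segment therefore has $\eta=\max\{a,2/(2+l)\}$, while its two endpoints have $\eta=\max\{a,(1+e^{-l})/2\}$.

## 3 Discussion

Hidden regular variation of the latent process determines the dependence class of a pair, but generally not its coefficient $\eta$. Theorem 2 measures exactly how much is left undetermined. With a Gaussian latent process, the single variational problem (4) gives $\eta$ for pairs, regions and areas.

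Corollary 5 matters for the choice of knots. The kernel radius limits the area over which the model can be AD, however large $\phi$ is. It should therefore be chosen with the size of the relevant catchments in mind.

Two questions remain open here. We have not identified the slowly varying function in Theorem 3(c). For infinite families, including the area events beyond the AD range, we have proved the limits (1) but not the form (2).

## Appendix A: Technical proofs

The letters $c,C$ denote positive constants that may change between occurrences. We write $P(t)=p(e^{-t})$ for the probability under study.

### A.1 Properties of the stable and Gaussian components

The density of $S_k$ is continuous and asymptotic to $2\alpha C_\alpha\gamma_k^\alpha x^{-\alpha-1}$, and $\mathbb Ee^{-\lambda S_k}\le\exp(-c\lambda^\alpha)$ for $\lambda>0$ (Nolan 2020). Put $\xi_k=S_k^\alpha/(2C_\alpha\gamma_k^\alpha)$ and $V_k=\log\xi_k$. Then $V_k$ has a continuous density asymptotic to $e^{-x}$, and
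$$\Pr(\xi_k>x)\sim1/x,\qquad\Pr(V_k<-x)\le\exp(1-ce^x).\tag{5}$$
The second bound is Markov's inequality applied to $e^{-\lambda S_k}$.

Since $T=\{\sum_k(v_k\xi_k)^{1/\alpha}\}^\alpha$ and $\sum_kv_k=1$,
$$\max_kv_k(s)\xi_k\le T(s)\le\sum_kv_k(s)\xi_k\le\max_{k\in\mathcal C(s)}\xi_k.\tag{6}$$
By stability, with $S\sim\mathrm{Stable}(\alpha,1,1,0)$,
$$T(s)\overset d=\{S+\delta/\bar\gamma(s)\}^\alpha/(2C_\alpha).\tag{7}$$
Thus $x\Pr\{T(s)>x\}\to1$ uniformly in $s$. The law of $L(s)$ is weakly continuous in $s$, has no atoms, and has an interval as its support. Hence $u_s(t)$ is continuous in $s$.

For Gaussian $Z$, the link is $g=\delta-1+1/(1-\Phi)$. Write
$$\log g(z)=\tfrac12\psi(z)+\Delta(z).\tag{8}$$
Mills' ratio gives $\Delta(z)=\log(\sqrt{2\pi}z)+o(1)$ as $z\to\infty$. If $\delta>0$, then $\Delta(z)\to\log\delta$ as $z\to-\infty$. If $\delta=0$, then $\Delta$ is odd. In both cases $\Delta$ is uniformly continuous and $|\Delta(z)|\le C\log(2+|z|)$.

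We also use the following standard results.

**Lemma 6** (Adler and Taylor 2007, Sections 2.1 and 3.1; Bogachev 1998).

(a) If $G$ is a separable, almost surely bounded, centred Gaussian process with variances at most $\varsigma^2>0$, then $\Pr(\sup|G|>x)\le\exp\{-x^2/(2\varsigma^2)+o(x^2)\}$.

(b) For $f\in\mathcal H$ and $x>0$, $\Pr(\|Z-f\|_\infty\le x)\ge e^{-\|f\|^2/2}\Pr(\|Z\|_\infty\le x)$.

(c) Every $f\in\mathcal H$ is continuous, and $\|f\|_\infty\le\|f\|$. For an orthonormal basis $(f_i)$ of $\mathcal H$, there are independent standard normal variables $N_i$ such that $Z_n=\sum_{i\le n}N_if_i$ is independent of $Z-Z_n$, and $\sup_s\operatorname{Var}\{Z(s)-Z_n(s)\}\to0$. If $\mathcal H$ has finite dimension, then $Z_n=Z$ for $n=\dim\mathcal H$.

**Lemma 7** (Łojasiewicz inequality; Bochnak et al. 1998, Corollary 2.6.7). Let $F$ be a continuous semialgebraic function on a compact semialgebraic set $B$, with nonempty zero set $B_0$. Then $\operatorname{dist}(s,B_0)\le C|F(s)|^c$ on $B$.

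### A.2 Proof of Proposition 1

Write $e^{L(s)/m(s)}=Y_1Y_2^\tau$, where $(Y_1,Y_2,\tau)=(W,T,a)$ if $a\le1$, and $(T,W,1/a)$ if $a>1$. The factors are independent and $\tau\le1$. Both satisfy $x\Pr(Y_j>x)\to1$ uniformly in $s$. Put
$$\ell_s(x)=\mathbb E\min(Y_2^\tau,x)=\int_0^x\Pr(Y_2^\tau>y)\,dy.$$
Since $\int_1^xy^{-1/\tau}dy\ge x^{1-1/\tau}\log x$, for $x\ge2$ we have
$$c\le\ell_s(x)\le C\log x,\qquad x\Pr(Y_2^\tau>x)\le Cx^{1-1/\tau}\le\frac{C\ell_s(x)}{\log x}.\tag{9}$$
In particular, $\ell_s(\lambda x)/\ell_s(x)\to1$ uniformly in $s$, for each $\lambda>0$.

Fix a large $N$. On $\{Y_2^\tau\le x/N\}$, the ratio of $x\Pr(Y_1Y_2^\tau>x\mid Y_2)$ to $Y_2^\tau$ is uniformly close to one. The complementary event contributes at most $x\Pr(Y_2^\tau>x/N)=o(\ell_s(x))$ to either $x\Pr(Y_1Y_2^\tau>x)$ or $\ell_s(x)$. Letting $N\to\infty$ gives, uniformly in $s$,
$$\Pr\{e^{L(s)/m(s)}>x\}\sim\ell_s(x)/x.$$

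Hence $x=\exp\{u_s(t)/m(s)\}$ tends to infinity uniformly and satisfies $x\sim e^t\ell_s(x)$. This proves (a). Part (b) follows from the uniform slow variation of $\ell_s$ and the monotonicity of the survival function.

If $a\le1$, the expression in (c) is asymptotic to $x^{1-1/a}/\ell_s(x)$, which tends to zero uniformly by (9). If $a>1$, it is asymptotic to $1/\mathbb E\min(W^{1/a},x)$. This decreases to $1/\mathbb EW^{1/a}$, a continuous function of $a\ge1$. Dini's theorem makes the convergence uniform for bounded $a\ge1$. ∎

### A.3 A general formula for χ

For a continuous function $f$, put $M(f)=\sup_{B\in\mathcal B}\min_{s\in B}f(s)$. The functional $M$ is monotone and positively homogeneous, and $M(f+x)=M(f)+x$ for constants $x$. It is therefore 1-Lipschitz in the supremum norm.

**Lemma 8.** If $W$ has continuous paths and $\mathbb EM(W)<\infty$, then $p_{\mathcal B}(q)/q\to\sum_k\mathbb EM(v_k\widetilde W)<\infty$. Here $Z$ need not be Gaussian.

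*Proof.* Let $\widetilde W_t(s)=\exp\{t-u_s(t)/a(s)\}W(s)^{1/a(s)}$. The event of interest is $\{M(T\widetilde W_t)>1/q\}$. By Proposition 1(c), $\widetilde W_t\to\widetilde W$ uniformly for almost every path.

Let $\xi_{(2)}$ be the second largest $\xi_k$, or zero if $K=1$. By (6),
$$0\le M(T\widetilde W_t)-\max_k\xi_kM(v_k\widetilde W_t)\le\xi_{(2)}\|\widetilde W_t\|_\infty.$$
Since $\Pr(\xi_{(2)}>x)=O(x^{-2})$, independence and (5) give
$$q^{-1}\Pr\{M(T\widetilde W_t)>1/q\mid W\}\to\sum_kM(v_k\widetilde W).$$

By Proposition 1(a), an exceedance at $s$ requires $T^{a/m}W^{1/m}>c/q$ there. The event therefore implies $\max(1,\xi_1,\dots,\xi_K)\{1+M(W)\}>c/q$. So the left side of the last display is at most $C\{1+M(W)\}$, and dominated convergence applies. ∎

### A.4 Proof of Theorem 2

In both kernel configurations,
$$J(b)=\min\{|\beta|+y:\ \beta\ge0,\ y\ge0,\ a_j\beta(s_j)+b_jy\ge m_j\text{ for }j=1,2\}.\tag{10}$$

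**Lemma 9.** (i) Suppose $\Pr(W_1>cx^{b_1},W_2>cx^{b_2})\ge x^{-1+o(1)}$ as $x\to\infty$, for some $c>0$. Then $P(t)\ge\exp\{-J(b)t+o(t)\}$.

(ii) Let $\zeta\ge1$ be independent of the $S_k$, with finite moments of all orders below one. Suppose that almost surely $W_j\le C\zeta^{b_j}$ for $j=1,2$, where $b$ is a possibly random element of a fixed finite set $\mathcal D$. Then $P(t)\le\exp\{-t\min_{\mathcal D}J+o(t)\}$.

*Proof.* (i) Take an optimal $(\beta,y)$ in (10) and $\lambda>1$. Consider the event that $V_k>\lambda\beta_kt$ for all $k$ and $W_j>ce^{\lambda b_jyt}$ for both $j$, with $c$ reduced if $y=0$. Its probability is at least $\exp\{-\lambda J(b)t+o(t)\}$. On it, (6) gives $L(s_j)\ge\lambda m_jt-O(1)$, which exceeds $u_{s_j}(t)$ for large $t$. Let $\lambda\downarrow1$.

(ii) On a joint exceedance, (6) and Proposition 1(a) show that $\beta_k=(V_k)_+$ and $y=\log\zeta$ satisfy the constraints of (10) with $m_j$ replaced by $m_j(t-C)$. Hence $\sum_k(V_k)_++\log\zeta\ge(t-C)\min_{\mathcal D}J$. The left side has finite exponential moments of all orders below one, and Markov's inequality finishes the proof. ∎

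*Part (a).* Under (3), $\mathbb E\min(W_1,W_2)<\infty$. Apply Lemma 8 with $\mathcal S=\{s_1,s_2\}$ and $\mathcal B=\{\mathcal S\}$.

*Part (b).* Lemma 9(ii) applies with $\zeta=\max\{1,W_1,W_2,\min(W_1,W_2)^{1/h}\}$ and $\mathcal D=\{(1,h),(h,1)\}$. This gives the bound $\kappa_-$.

Lemma 9(i) applies to $b=(h,h)$ by (3). It also applies to $b=(1,-\omega)$, whatever the copula. For $\delta>0$ this holds because $W_2\ge\delta$. For $\delta=0$ it follows from
$$\Pr\Big(W_1>x,\ W_2>\frac1{2x}\Big)\ge\frac1{1+x}-\frac1{2x}.$$
The direction $(-\omega,1)$ is symmetric. This gives the bound $\kappa_+$.

*Part (c).* Take $b\in[h,1]^2$ with $\min(b_1,b_2)=h$. We construct $(Q_1,Q_2)$ with uniform margins and set $W_j=\delta-1+1/Q_j$.

With probability $1/4$, let $Q_j=U^{b_j}$ for a single uniform variable $U$. The density of $U^{b_j}$ is at most $1/h<2$. To make the margins uniform, the remaining component must have marginal distribution functions $G_j(x)=(4x-x^{1/b_j})/3$. Their densities lie in $[2/3,4/3]$. Couple this component by $G_1(Q_1)+G_2(Q_2)=1$. In it,
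$$1-Q_2\le2Q_1,\qquad1-Q_1\le2Q_2,\qquad\max(Q_1,Q_2)\ge1/3.$$
Thus $\Pr(Q_1<q,Q_2<q)=q^{1/h}/4$ for $q<1/3$, and (3) holds.

In the first component, $W_j\le C\zeta^{b_j}$ with $\zeta=1/U$. In the second, if $Q_2\ge1/3$, then $W_2\le\delta+6Q_1$. So $W_1\le C\zeta$ and $W_2\le C\zeta^{-\omega}$ with $\zeta=1/Q_1$. The case $Q_1\ge1/3$ is symmetric. Hence Lemma 9(ii) applies with $\mathcal D=\{b,(1,-\omega),(-\omega,1)\}$. Lemma 9(i) applies to each of these three directions. Therefore
$$1/\eta=\min\{J(b),J(1,-\omega),J(-\omega,1)\}.$$

This expression is continuous in $b$, and the permitted $b$ form a connected set. It equals $\kappa_+$ at $(h,h)$, and it is at most $\kappa_-$ at one of $(1,h)$ and $(h,1)$. It therefore takes every value in $[\kappa_-,\kappa_+]$. ∎

### A.5 Proof of Theorem 3

Put $\kappa=\inf_{\mathcal B}\kappa(B)$. It is finite, since $f=0$ and $\beta_k=\max_s m(s)/a(s)$ are always feasible. Let $\Omega_t=\{M(L-u_\cdot(t))>0\}$, so that $P(t)=\Pr(\Omega_t)$.

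*Part (a), lower bound on the probability.* Let $(\beta,f)$ be feasible for some $B\in\mathcal B$, and let $\lambda>1$. The relatively open sets
$$\{s:\ v_k(s)>c,\ \ \lambda a(s)\beta_k+\lambda\psi(f(s))>m(s)+c\},\qquad k\le K,\ c>0,$$
cover $B$. By compactness, a single $c$ suffices.

Consider the event that $V_k>\lambda\beta_kt$ for all $k$ and $\|Z-\sqrt{2\lambda t}f\|_\infty\le C$. On it, (6) and (8) give $L(s)\ge\{m(s)+c\}t-O(\sqrt t)$ throughout $B$. So it implies $\Omega_t$ for large $t$. For large $C$, Lemma 6(b) bounds its probability below by a constant times $\exp\{-\lambda t(|\beta|+\|f\|^2)\}$. Optimizing gives
$$P(t)\ge e^{-\kappa t+o(t)}.\tag{11}$$

*Part (a), upper bound on the probability.* Fix a small $\nu\in(0,1)$, and choose $n$ with $\sup_s\operatorname{Var}(Z-Z_n)\le\nu^2/(\kappa+1)$. Fix $x_0$ such that the densities of the $V_k$ are positive on $[x_0,\infty)$. Define
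$$I=\sum_k(V_k-x_0)_++\tfrac12\sum_{i\le n}N_i^2,$$
$$G_t=\big\{I\le(\kappa+\nu)t,\ \ \|Z-Z_n\|_\infty\le\nu\sqrt{2t},\ \ \min_kV_k\ge-\sqrt t\big\}.$$
The variable $I$ has finite exponential moments of all orders below one. Together with (5), Lemma 6(a) and (11), this gives
$$\Pr(G_t^c)\le e^{-(\kappa+\nu)t+o(t)}=o(P(t)).\tag{12}$$

From here on, constants multiplying $\nu$ do not depend on $\nu$ or $n$. Put $\beta_k=(V_k-x_0)_+/t$ and $f=Z_n/\sqrt{2t}$, so that $|\beta|+\|f\|^2=I/t$. On $G_t$ we have $\|f\|_\infty\le\sqrt{\kappa+1}$ and $\|Z\|_\infty\le C\sqrt t$. Then (6) and (8) give, uniformly in $s$,
$$L(s)/t\le a(s)\beta(s)+\psi(f(s))+C\nu+o(1).$$
For large $t$, on $\Omega_t\cap G_t$, it follows that $a\beta+\psi(f)\ge(1-C\nu)m$ on some $B\in\mathcal B$. Replacing $(\beta,f)$ by $(\lambda\beta,\sqrt\lambda f)$ multiplies both the left side and the cost by $\lambda$. Hence
$$(1-C\nu)\kappa\le I/t\le\kappa+\nu\qquad\text{on }\Omega_t\cap G_t.\tag{13}$$
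Markov's inequality and (12) give $P(t)\le\exp\{-(1-C\nu)\kappa t+o(t)\}$. Letting $\nu\downarrow0$ proves (a).

*Part (b).* If all diameters are at least $d_0>0$, then
$$M(Z)\le\sup_{|s-s'|\ge d_0}\tfrac12\{Z(s)+Z(s')\}.$$
By compactness, the variances on the right are bounded by a number below one. Since $M(W)=g(M(Z))$, Lemma 6(a) and (8) give $\mathbb EM(W)<\infty$. Now apply Lemma 8. The criterion for positivity holds because $v_k\widetilde W$ is continuous and is positive exactly on $\{w_k>0,\phi>\alpha\}$.

*Part (c).* We may replace $\mathcal S$ by the union of the members of $\mathcal B$. We will compare $P(t+\sigma)$ with $P(t)$ by stretching the variables that appear in $I$. This stretches $L$ by the same factor, except where a weight is positive but extremely small. The next lemma shows that those sites can be ignored. Let
$$B_t=\{s\in B:\ w_k(s)\notin(0,e^{-\sqrt t})\text{ for all }k\}.$$

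**Lemma 10.** Under the conditions of (c), for fixed $\sigma\in\mathbb R$ and $\nu>0$,
$$\Pr\{L>u_\cdot(t+\sigma)\text{ on }B_t\text{ for some }B\in\mathcal B\}\le P(t+\sigma-\nu)+O(e^{-ct^2}).$$

*Proof.* Choose $c_0\in(0,1]$ that serves as a Hölder exponent and as the exponent in Lemma 7 for all partial sums of the weights on all $B\in\mathcal B$. Put $\epsilon_0=\exp(-t^{1/4})$ and $\epsilon_{i+1}=\epsilon_i^{3/c_0^2}$.

Given $s\in B$, one of the intervals $[\epsilon_{i+1},\epsilon_i)$, $0\le i\le K$, contains none of the $K$ weights $w_k(s)$. Let $F$ be the sum of those functions $w_k$ for which $w_k(s)<\epsilon_{i+1}$. For large $t$, $F$ has a zero in $B$, because the finitely many partial sums without a zero are bounded below. Let $s^*$ be a nearest zero. Then
$$|s-s^*|\le C\epsilon_i^{3/c_0}\le\epsilon_0,\qquad\max_k|w_k(s)-w_k(s^*)|\le C\epsilon_i^3.$$
The weights included in $F$ vanish at $s^*$. The others are at least $\epsilon_i\ge\epsilon_K$ at $s$, so they change by a factor $1+o(1)$. Consequently $s^*\in B_t$ for large $t$, and $T(s)\ge\{1-o(1)\}T(s^*)$, uniformly in $s$.

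By (5) and Lemma 6(a), outside an event of probability $O(e^{-ct^2})$ we have $\max_k|V_k|\le t^2$, and the supremum norm and Hölder constant of $Z$ are at most $t$. Since $|s-s^*|$ is smaller than every negative power of $t$, (8) then gives
$$L(s)\ge L(s^*)-o(1)\qquad\text{uniformly in }s.\tag{14}$$

To compare thresholds, represent the marginal laws of $L(s)$ and $L(s^*)$ through (7), using the same $S$ and the same copy of $W$. The two representations differ by $o(1)$ when $|\log S|\le t^2$, and this fails with probability $O(e^{-ct^2})$. Hence
$$u_{s^*}(t+\sigma)\ge u_s(t+\sigma-\nu/2)-o(1)\ge u_s(t+\sigma-\nu)+\nu/2-o(1),$$
where the last step uses Proposition 1(b). Combining this with (14) proves the lemma. ∎

Now fix $\sigma\in\mathbb R$, on which constants may depend, and put $\epsilon=\sigma/t$. Consider the bijection
$$V_k'=V_k+\epsilon(V_k-x_0)_+,\qquad N_i'=\sqrt{1+\epsilon}\,N_i\quad(i\le n),$$
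which leaves $Z-Z_n$ unchanged. Primes denote transformed quantities. We first locate the image of $\Omega_t\cap G_t$, and then compute its probability.

On $G_t$, for $s\in B_t$ and $k\in\mathcal C(s)$, both $|\log v_k(s)|$ and $|\min(V_k,x_0)|$ are $O(\sqrt t)$. Thus
$$V_k'+\log v_k(s)=(1+\epsilon)\{V_k+\log v_k(s)\}+O(t^{-1/2}).$$
For at most $K$ positive numbers $y_k$, comparison of $\ell^p$ norms gives
$$\Big|\log\sum_ky_k^{1+\epsilon}-(1+\epsilon)\log\sum_ky_k\Big|\le|\epsilon|\log K.$$
Hence $\log T'=(1+\epsilon)\log T+o(1)$ uniformly on $B_t$.

On $G_t$ we also have $\|Z'-Z\|_\infty=O(t^{-1/2})$ and $\|Z'-\sqrt{1+\epsilon}\,Z\|_\infty\le|\epsilon|\nu\sqrt{2t}$. As $\|Z\|_\infty\le C\sqrt t$, these imply
$$\Delta(Z')=(1+\epsilon)\Delta(Z)+o(1),\qquad|\psi(Z')-(1+\epsilon)\psi(Z)|\le C\nu.$$
Therefore $L'\ge(1+\epsilon)L-C\nu$ on $B_t$ for large $t$. Proposition 1 gives $(1+\epsilon)u_s(t)=u_s(t+\sigma)+o(1)$. So the image of $\Omega_t\cap G_t$ lies in the event of Lemma 10, with $\sigma-C\nu$ in place of $\sigma$.

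The map changes only $K+n$ coordinates, and these are independent of $Z-Z_n$. Its Jacobian is $1+o(1)$. On $[x_0,\infty)$, the density of $V_k$ is $e^{-x}$ times a positive continuous function tending to one. The joint density at the transformed point is therefore $\exp\{-\epsilon I+o(1)\}$ times the original density, uniformly. By (12) and (13), the image has probability
$$\mathbb E\big[e^{-\epsilon I+o(1)};\,\Omega_t\cap G_t\big]\ge e^{-\kappa\sigma-C\nu}P(t)$$
for large $t$. Lemma 10 and (11) now give
$$\liminf_{t\to\infty}\frac{P(t+\sigma-C\nu)}{P(t)}\ge e^{-\kappa\sigma-C\nu}.$$

Let $\sigma_0<\sigma$. Since $P$ is nonincreasing, letting $\nu\downarrow0$ and then $\sigma\downarrow\sigma_0$ yields $\liminf P(t+\sigma_0)/P(t)\ge e^{-\kappa\sigma_0}$. This holds for every real $\sigma_0$. Applying it to $-\sigma_0$ gives the matching upper limit. Thus $P(t+\sigma_0)/P(t)\to e^{-\kappa\sigma_0}$, which is (2). ∎

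### A.6 Proofs of Corollaries 4 and 5

At any site where the constraint in (4) holds,
$$1\le\frac{a(s)}{m(s)}\beta(s)+\frac{\psi(f(s))}{m(s)}\le\beta(s)+f(s)_+^2\le|\beta|+\|f\|^2.\tag{15}$$

*Proof of Corollary 4.* The form (2) follows from Theorem 3(c). Let $\Sigma$ be the correlation matrix of $(Z_1,Z_2)$. The least value of $\|f\|^2$ given $f(s_j)=z_j$ is $z^\top\Sigma^{-1}z$.

In (a), take $f=0$ and $\beta_k=1$ for one shared kernel. This is optimal by (15).

In (b), $\operatorname{diag}(a_1,a_2)-\Sigma$ is positive semidefinite, so $z^\top\Sigma^{-1}z\ge\sum_jz_j^2/a_j$. The cost is then at least $\sum_j\{\beta(s_j)+z_j^2/a_j\}\ge2$. The value 2 is attained with $f=0$ and one kernel at each site.

In (c), $r_0^2\le a_2/a_1$, so $D$ is strictly increasing on $[\rho,r_0]$. Also $D(\rho)=\iota a_1<1$. Solving $D(r)=1$ shows that the stated $r$ is the largest point of this interval with $D(r)\le1$. Moreover $r<1/\rho$: if $a_2\le1$ then $r_0=1$, and otherwise $D(1/\rho)=a_2>1$. Hence $\theta_j=\theta_j(r)\in(0,1)$.

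We claim that $|\beta|\ge\sum_ja_j\theta_j\beta(s_j)$. For $\iota=1$ this follows from $D(r)\le1$. For $\iota=0$ we have $a_2\theta_2\le1$, and it remains to check $a_1\theta_1\le1$. If $r=r_0$, then $r\ge1$ and $\theta_1\le\theta_2$, which suffices. If $r<r_0$, then $a_2=1/\theta_2>1$ and $\theta_1=(a_2-1)/(a_2-1+\rho^2)$. The required inequality becomes $(a_1-1)(a_2-1)\le\rho^2$, which holds outside case (b).

Combine the claim with the identity
$$z^\top\Sigma^{-1}z=\theta_1z_1^2+\theta_2z_2^2+\frac{\rho(rz_1-z_2)^2}{r(1-\rho^2)}.$$
It follows that every feasible pair costs at least $m_1\theta_1+m_2\theta_2$.

To attain this value, take $z=\sqrt\tau\,(1,r)$. Put $\beta_k=x$ on a single kernel covering $s_2$, chosen to be shared if $\iota=1$. If $r=r_0$, use $x=0$ and $\tau=m_1$. Otherwise $D(r)=1$, and we use
$$x=\frac{m_2-m_1r^2}{a_2-\iota a_1r^2}\ge0,\qquad\tau=\frac{a_2m_1-\iota a_1m_2}{a_2-\iota a_1r^2}\ge0.$$
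Both constraints and the claim then hold with equality, and the last term of the identity vanishes. ∎

*Proof of Corollary 5.* Let $\mathcal B$ consist of the compact subsets of $\mathcal S$ with area greater than $A$. Their diameters are bounded below. By inner regularity of Lebesgue measure, $p_{\mathcal B}(q)=\Pr(|\mathcal E_q|>A)$. Theorem 3 gives the existence of the limits and part (a).

If $A<A_+$, some $B\in\mathcal B$ lies in a set $\{w_k>0,\phi\ge\alpha\}$. Using that kernel alone costs 1, so $\eta(A)=1$ by (15).

Conversely, suppose $\eta(A)=1$. Take $(\beta^n,f^n)$ feasible for $B^n\in\mathcal B$, with costs tending to one. Along a subsequence, $\beta^n\to\beta$ and $f^n\to f$ weakly in $\mathcal H$, hence pointwise. The limit costs at most one. It satisfies the constraint on $B^\infty=\limsup B^n$, and $|B^\infty|\ge A$. So (15) is a chain of equalities on $B^\infty$.

If $f\ne0$, equality in the Cauchy–Schwarz inequality gives $f=\|f\|\rho(s,\cdot)$ for every $s\in B^\infty$. This forces $\rho(s,s')=1$ for two distinct sites, which is excluded. Thus $f=0$, $\beta$ is the $k$th unit vector for some $k$, and $B^\infty\subset\{w_k>0,\phi\ge\alpha\}$. Hence $A\le A_+$.

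In this situation we also have $\|f^n\|\to0$ and $\beta^n_{k'}\to0$ for $k'\ne k$. So $B^n\subset\{w_k>0\}$ for large $n$. If $\phi\ge\alpha$ everywhere, this gives $A<|B^n|\le A_+$, which completes (b).

For the lower bound in (c), put $\beta_k=1/a_*$ on the $N(A)$ kernels and take $f=0$. For the upper bound, the covariance operator on $L^2(\mathcal S)$ has norm at most $\Lambda$, so $\int f^2\le\Lambda\|f\|^2$. Integrating $1\le\beta(s)+f(s)^2$ over $B\in\mathcal B$ gives
$$A<A_{\max}|\beta|+\Lambda\|f\|^2\le\max(A_{\max},\Lambda)\,(|\beta|+\|f\|^2)$$
for every feasible pair. Taking the infimum proves the bound. ∎
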